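# Private Learning of Halfspaces: Paying for the Grid Once per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a differentially private proper learner for halfspaces over $\{-X,\dots,X\}^d$ with sample complexity $O(d\cdot n_{\rm IP}(X))+\mathrm{poly}(d)$. Here $n_{\rm IP}(X)=\tilde O(\log^*X)$ is the sample complexity of the one-dimensional interior point problem, and the polynomial does not depend on $X$. This reduces the coefficient of $\log^*X$ from $d^{2.5}$ [Karni and Tsfadia, 2026] to $d$. Our first term is optimal up to an absolute constant, so whenever it dominates, it determines the sample complexity of proper private learning. The main tool is an algebraic lemma showing that, on a doubly logarithmic scale, the geometry of a random linear program can be read off single constraints.

## 1 Introduction

Classifiers are routinely trained on medical, financial and other personal records, and publishing a classifier may expose the people behind those records. A *private learner* [KLNRS11] guards against this by making its output nearly independent of any one example.

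**Definition 1.1** ([DMNS06]). A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal A(S)\in F]\le e^\varepsilon\Pr[\mathcal A(S')\in F]+\delta$ for every event $F$ and all inputs $S,S'$ that differ in one entry.

The basic quantitative question is how many examples this guarantee costs. We study it for halfspaces, where $O(d)$ examples suffice without privacy.

### 1.1 Existing Results

Let $\mathcal X=\{-X,\dots,X\}$. In this survey we suppress the accuracy, confidence and privacy parameters.

In one dimension, proper private learning is equivalent to the *interior point problem*: given numbers in $[X]$, output a number between their minimum and their maximum. Its sample complexity $n_{\rm IP}$ is $\Omega(\log^*X)$ [BNSV15] and $\tilde O(\log^*X)$ [CLNSS23].

For halfspaces over $\mathcal X^d$, Beimel, Moran, Nissim and Stemmer [BMNS19] obtained $d^{4.5}2^{O(\log^*X)}$. Kaplan, Mansour, Stemmer and Tsfadia [KMST20] improved this to $d^{2.5}2^{O(\log^*X)}$ by a reduction to linear feasibility. Nissim, Tsfadia and Yan [NTY25] removed the exponential dependence, obtaining $\tilde O(d^{5.5}\log^*X)$. Recently, Karni and Tsfadia [KT26] obtained
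$$\tilde O\big(\min\{d^{2.5}\log^*X,\ \ d^{2.5}+d^{1.5}2^{\log^*X}\}\big).$$
The known lower bound is $\Omega(d\log^*X)$, for proper learners [BNSV15] and also for improper ones [DS26]. The gap is raised as an open problem in [KMST20, KT26, DS26]. Both lower bounds place $d$ independent one-dimensional problems inside a halfspace.

**Question 1.2.** Does the size of the grid cost a halfspace learner more than it costs $d$ one-dimensional learners?

### 1.2 Our Results

We show that, up to an absolute constant, it does not.

**Theorem 1.3 (Learning Halfspaces).** Let $\alpha,\beta,\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. There is a proper $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for halfspaces over $\mathcal X^d$, even in the agnostic setting, with sample complexity
$$s=O\!\left(\frac{d+\log(1/\beta)}{\alpha}\cdot n_{\rm IP}(X,\varepsilon,\delta)\right)+\mathrm{poly}\!\left(d,\tfrac1\alpha,\tfrac1\varepsilon,\log\tfrac1{\beta\delta}\right).$$

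For constant $\beta$, the algorithm of [CLNSS23] makes the first term $O\big(\frac{d\log^*X}{\alpha\varepsilon}\log^2\frac{\log^*X}{\delta}\big)$. This matches the improper lower bound up to logarithmic factors. For proper learners, the direct-sum argument of [BNSV15] gives a match up to a constant, and we include it in the following form.

**Theorem 1.4.** For $\alpha\le1/40$, $\beta\le1/8$ and $\varepsilon\le1$, every proper $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for halfspaces over $\mathcal X^d$ uses at least $\frac d{800\alpha}\big(\frac{n_{\rm IP}(X,\varepsilon,\delta)}{24}-1\big)$ examples.

Thus, for constant $\beta$, the proper sample complexity is $\Theta(d\cdot n_{\rm IP}/\alpha)$ once $n_{\rm IP}$ exceeds a fixed polynomial in $d,\frac1\alpha,\frac1\varepsilon,\log\frac1\delta$. For example, with $\varepsilon=0.1$ and $\delta=(\log^*X)^{-3}$, this holds for every $d$, every $\alpha\le1/40$ and all sufficiently large $X$.

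Our additive polynomial has large degree. The improvement over [KT26] therefore concerns grids for which $\log^*X$ exceeds a polynomial in the other parameters. We do not prove $\tilde O(d\log^*X)$ for smaller grids, and we make no claim about running time.

**The Linear Feasibility Problem.** As in [KMST20], we view examples as linear constraints and fix the coordinates of a solution one at a time, losing $O(\alpha/d)$ in error for each. In [NTY25, KT26], a coordinate is an interior point of the solutions of $n_{\rm IP}$ blocks of constraints. In [KT26], each block has size $\tilde O(d^2/\alpha)$, and composition over the coordinates costs another $\sqrt d$. In our algorithm, each input to the interior point algorithm comes from a *single* constraint, and an $\Omega(\alpha/d)$ fraction of the constraints can supply one. This saves a factor of $d$. A constraint that has supplied an input is then erased, which saves the factor $\sqrt d$.

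**What a Single Constraint Knows.** One constraint may say nothing about the value of a coordinate. However, as in [BNS13], it suffices to find the *scale* on which block solutions vary. For that, in turn, it suffices to find the scale on which those scales vary, which we call the *level*.

A level is roughly the double logarithm of a rational function of the data. We prove that such double logarithms, taken over $N$ real variables, fall into only $N+2$ short intervals. A collision argument then shows that some single constraint predicts the level with inverse-polynomial probability, however large $X$ is.

We use a *reference* sample to tag each constraint with the level it predicts. Answering $s$ tagging queries privately takes only about $\sqrt s\cdot\mathrm{poly}(d)$ reference examples. This is less than $s$ once $s\ge\mathrm{poly}(d)$, so all the overhead becomes additive.

### 1.3 Other Related Work

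Our censoring step is a version of LabelBoost [BNS15], which [KT26] use to restore realizability between coordinates. Avoiding composition by erasing used examples appears in [SS21, CLNSS23], and our tagging is a form of private prediction [DF18]. Lemma 3.4 is a quantitative analogue of Abhyankar's bound on the rank of a valuation [Abh56], and its proof uses a counting argument in the style of [SS97]. To our knowledge, its use in private learning, through Lemmas 3.5 and 3.6, is new.

## 2 Preliminaries

**Notations.** Logarithms are binary. The *norm* of a polynomial is the sum of the absolute values of its coefficients. A *constraint* is a pair $z=(\mathbf a,b)\in\mathcal Z:=\mathcal X^D\times\mathcal X$, and $\mathbf u\in\mathbb R^D$ *satisfies* it if $\langle\mathbf a,\mathbf u\rangle\ge b$. The *blank* $\bot$ is an extra symbol that acts as the constraint $(\mathbf 0,0)$, and $\mathcal Z_\bot=\mathcal Z\cup\{\bot\}$.

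For a distribution $\mu$ on $\mathcal Z_\bot$, let $\mathrm{err}_\mu(\mathbf u)$ be the probability that $\mathbf u$ violates $z\sim\mu$. For a prefix $\mathbf p\in\mathbb Q^j$, let $\mathrm{opt}_\mu(\mathbf p)$ be the least error of a point extending $\mathbf p$.

### 2.1 Preliminaries from Differential Privacy

We use post-processing, basic composition, the Laplace and exponential mechanisms, and the following facts.

**Fact 2.1** ([DRV10]). For $\varepsilon\le1$ and $\delta'\in(0,1]$, the adaptive composition of $s$ algorithms that are $(\varepsilon,\delta)$-private is $(\sqrt{2s\ln(1/\delta')}\,\varepsilon+2s\varepsilon^2,\ s\delta+\delta')$-private.

**Fact 2.2.** Run an $(\varepsilon,\delta)$-private algorithm on $qn$ entries sampled uniformly from $n$ entries.

- (a) Without replacement, the result is $(\ln(1+q(e^\varepsilon-1)),\,q\delta)$-private [BBG18].
- (b) With replacement, for $\varepsilon\le1$ and $q\le1/2$, it is $(6q\varepsilon,\,4qe^{6q\varepsilon}\delta)$-private [BNSV15].

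The next lemma is a variant of the choosing mechanism [BNS13], and is proved in Appendix A. Put $K(\Gamma,\varepsilon,\delta)=\lceil\frac2\varepsilon\ln\frac{4\Gamma}{\varepsilon\delta^2}\rceil$.

**Lemma 2.3.** Let $\varepsilon,\delta\in(0,1]$. Let $q(S,y)$ be a nonnegative integer score that changes by at most $1$ when one entry of $S$ changes. Suppose that for every $S$, at most $\Gamma$ outcomes have positive score. There is an $(\varepsilon,\delta)$-private algorithm $\mathsf{Select}$ that outputs either "none" or an outcome of positive score. If some score is at least $K(\Gamma,\varepsilon,\delta)$, it outputs "none" with probability at most $\delta$.

### 2.2 Preliminaries from Learning Theory

An $(\alpha,\beta)$-PAC learner receives i.i.d. examples labeled by a concept in the class, and with probability $1-\beta$ outputs a hypothesis of error at most $\alpha$. An *agnostic* learner allows arbitrary labels and comes within $\alpha$ of the best concept. A *proper* learner outputs a member of the class. Privacy is required on all inputs.

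**Fact 2.4** ([VC71]). Suppose a family of events induces at most $\Pi(n)$ patterns on any $n$ points. On $n$ i.i.d. samples, all frequencies are within $\tau$ of the corresponding probabilities, except with probability $4\Pi(2n)e^{-\tau^2n/8}$.

By Sauer's lemma, the points of $\mathbb R^D$ induce at most $(n+1)^{D+1}$ satisfaction patterns on $n$ constraints.

### 2.3 The Interior Point Problem

Let $n_{\rm IP}(N,\varepsilon,\delta)$ be the least $n$ for which some $(\varepsilon,\delta)$-private algorithm finds an interior point of every input in $[N]^n$ with probability at least $3/4$. It is nondecreasing in $N$. It is $O(\log(2N)/\varepsilon)$ by the exponential mechanism, and $O\big(\frac{\log^*N}{\varepsilon}\log^2\frac{\log^*N}{\delta}\big)$ by [CLNSS23]. For $\varepsilon\le1$, Fact 2.2(a) with $q=1/4$ gives
$$n_{\rm IP}(N,\varepsilon/2,\delta/3)\le4\,n_{\rm IP}(N,\varepsilon,\delta).\tag{1}$$

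## 3 Reading a Coordinate from Single Constraints

Throughout this section, fix a prefix $\mathbf p\in\mathbb Q^j$ with $j<D$, integers $m,k\ge1$, and $\gamma\in(0,1)$. A *block* consists of $m$ entries from $\mathcal Z_\bot$, a *row* of $k$ blocks, and an *array* of $k$ rows. An array thus has $M=k^2m$ entries. A *thinning* of a block, row or array replaces at most $\gamma m$ entries of each block by blanks.

### 3.1 Values, Scales and Levels

Substitute $\mathbf p$ into the constraints of a block. If the resulting system is feasible, then any minimal face of it contains a *basic* solution. Such a solution is obtained by choosing $r\ge0$ constraints and $r$ variables that form an invertible matrix, making those constraints tight, and setting the other variables to zero.

**Definition 3.1.**

- The *value* $f$ of a block is coordinate $j+1$ of a basic solution, chosen by a fixed rule. If the system is infeasible, $f=0$.
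- The *spread* of a row is the difference between the largest and smallest values of its blocks. Its *scale* is $h=\lceil\log(\text{spread})\rceil$, where a spread of zero is replaced by $1$.
- The *level* of an array is $g=\lceil\log(1+h_{\max}-h_{\min})\rceil$, where $h_{\max},h_{\min}$ are the extreme scales of its rows.

For an array $T$, let $G(T)$ be the set of levels of its thinnings.

By Cramer's rule, a value is a ratio of two integer polynomials in $\mathbf p$ and the coefficients of the block. Both have degree at most $D+1$ and norm at most $(D+1)!$. Also, every array of level $g\ge1$ satisfies
$$2^{g-1}\le h_{\max}-h_{\min}\le2^g-1.\tag{2}$$

### 3.2 From a Level to a Value

Consider arrays $T_1,\dots,T_B$ with at most $s$ entries in total. The *options* of a block are the values of its thinnings, and the *options* of a row are the scales of its thinnings. Call an integer *admissible* if it lies between the minimum and the maximum of $\bigcup_bG(T_b)$.

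We use the following procedure on a collection of *units*, which are either all the rows or all the blocks.

> $\mathsf{Locate}(\sigma)$. Score each point $y$ of the grid $\frac\sigma4\mathbb Z$ by the number of units having an option within distance $\sigma$ of $y$. Choose $y$ by $\mathsf{Select}$. Output a uniformly random one of the $17$ grid points within distance $2\sigma$ of $y$.

> $\mathsf{Descend}(\rho)$. Toss a fair coin.
>
> - Heads: score each number by how many blocks have it as an option, and output the result of $\mathsf{Select}$.
> - Tails: let $\ell$ be the floor of $\mathsf{Locate}(2^\rho)$ on the rows, and output $\mathsf{Locate}(2^\ell)$ on the blocks.

All these calls to $\mathsf{Select}$ use privacy parameters $(1/4,\delta_0)$, where $\delta_0\le1/18$. If one returns "none", so does $\mathsf{Descend}$.

**Lemma 3.2.** Let $k\ge K((4s)^{2D+2},1/4,\delta_0)$. For every $\rho$, $\mathsf{Descend}(\rho)$ is $(1/2,2\delta_0)$-private in the entries of the arrays. If $\rho$ is admissible, then with probability at least $1/648$ its output lies between the smallest and the largest option of the blocks.

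*Proof.* Counting basic solutions, a block has at most $(2m+2)^D$ options. A row therefore has at most $k^2(2m+2)^{2D}$. Each option is within $\sigma$ of at most $9$ grid points, so at most $9s^2(4s)^{2D}\le(4s)^{2D+2}$ outcomes have positive score in any call. Each entry belongs to one unit, so privacy follows from Lemma 2.3.

Let $I$ be the interval spanned by the options of the units. We claim that $\mathsf{Locate}(\sigma)$ lands in $I$ with probability at least $(1-\delta_0)/17\ge1/18$, provided that

1. some interval of length $\sigma$ contains options of $k$ different units, and
2. either $I$ has length at least $\sigma/4$, or all options are grid points.

By the first condition, some score is at least $k$. So with probability $1-\delta_0$, the selected $y$ is within $\sigma$ of an option. By the second, that option is within $\sigma/4$ of a grid point in $I$, which is among the $17$ candidates. This proves the claim.

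If some thinned row has spread zero, then $k$ blocks share an option, and heads succeeds with probability $1-\delta_0$. Assume now that all spreads are positive, and consider tails.

Some thinned array has level at most $\rho$, which gives the first condition for the rows. Some thinned array has level at least $\rho$, which gives the second by (2) when $\rho\ge1$. When $\rho=0$, all row options are grid points. Since row options are integers, with probability at least $1/18$ the integer $\ell$ lies between two of them.

In that case, some thinned row has spread at most $2^\ell$ and some has spread above $2^{\ell-1}$. These give both conditions for the blocks. The overall success probability is at least $\frac12\cdot18^{-2}$. ∎

The next claim, proved in Appendix A, bounds the domain of the levels.

**Claim 3.3.** There are integers $\rho_{\max}(\mathbf p)$ and $N_0=O(D+\log\log(X+2))$ with the following properties. Every level for the prefix $\mathbf p$ is at most $\rho_{\max}(\mathbf p)$. If each coordinate of $\mathbf p$ was produced by $\mathsf{Descend}(\rho)$, with $\rho$ between $0$ and the bound for the preceding prefix, then $\rho_{\max}(\mathbf p)<N_0$.

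### 3.3 There Are Few Levels

**Lemma 3.4.** Let $N,\Delta\ge1$ be integers, let $\xi\in\mathbb R^N$, and put $r=N+2$ and $E=3(r\Delta)^{N+1}$. For $i\in[r]$, let $2^{\lambda_i}=P_i(\xi)/Q_i(\xi)$, where $P_i,Q_i$ are integer polynomials of degree at most $\Delta$ and norm at most $2^\Delta$. Then it is impossible that $\lambda_1\ge1$ and $\lambda_{i+1}\ge E\lambda_i$ for all $i<r$.

*Proof.* Suppose otherwise. By induction, $\lambda_i-(E-1)\sum_{i'<i}\lambda_{i'}\ge1$ for all $i$. Hence any two of the $E^r$ numbers $2^{\sum_ie_i\lambda_i}$, for $e\in\{0,\dots,E-1\}^r$, differ by a factor of at least $2$. Each of them exceeds the sum of all the smaller ones, so their $2^{E^r}$ subset sums are distinct.

Multiply these sums by $\prod_iQ_i(\xi)^{E-1}\ne0$, and put $L=rE\Delta$. Each sum becomes the value at $\xi$ of an integer polynomial of degree less than $L$ and norm at most $E^r2^{r(E-1)\Delta}\le2^{2L-2}$. Such a polynomial has at most $L^N$ coefficients, with at most $2^{2L}$ choices for each. Therefore $E^{N+2}\le2L^{N+1}$, that is, $E\le2(r\Delta)^{N+1}$. This is a contradiction. ∎

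We deduce that a single entry carries noticeable information about the level. Write $T^{i\leftarrow z}$ for the array $T$ with its $i$th entry replaced by $z$.

**Lemma 3.5.** Let $\eta=1/(512M^4D^2)$. There is an integer $W=\mathrm{poly}(M,D)$ such that the following holds. Let $T$ have i.i.d. entries from any distribution $\nu$ on $\mathcal Z_\bot$, and let $U$ satisfy $\Pr[g(T)\in U]\ge1/2$. Then there are a position $i$, an element $z$ in the support of $\nu$, and $\rho\in U$ such that
$$\Pr\big[\,|g(T^{i\leftarrow z})-\rho|\le W\,\big]\ge\eta.$$

*Proof.* Let $n=16M^3D$, so that $\eta=\frac1{32MnD}=\frac{M^2}{2n^2}$. Draw a table with $n$ independent samples from $\nu$ for each of the $M$ positions. A *selection* picks one sample per position, and so forms an array. The table and $\mathbf p$ are described by $N=Mn(D+1)+D$ real numbers, and $N+2\le4MnD$. Take $E$ from Lemma 3.4 with $\Delta=4(D+1)^2$, and let $W=\lceil\log E\rceil+2$.

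Fix the table. For a selection of level $g\ge2$, let $2^\lambda$ be the ratio of the spreads of two rows of scales $h_{\max}$ and $h_{\min}$, with zero spreads replaced by $1$. Then $\lambda$ is within $1$ of $h_{\max}-h_{\min}$, so (2) gives $2^{g-2}\le\lambda\le2^g$. After clearing denominators, $2^\lambda$ is a ratio of integer polynomials of degree at most $4(D+1)$ and norm at most $2((D+1)!)^4\le2^\Delta$.

By Lemma 3.4, there cannot be $N+2$ levels of selections that are all at least $2$ and pairwise more than $W$ apart. Covering greedily, and adding $[0,1]$, we find that all levels of selections lie in at most $N+2$ disjoint intervals of length at most $W$.

Let $A,A'$ be independent uniform selections. Say that they *collide* if both levels are in $U$ and differ by at most $W$. If a $\pi$ fraction of the selections have level in $U$, then by Cauchy–Schwarz the collision probability is at least $\pi^2/(N+2)$. Over the random table we have $\mathbb E\pi\ge1/2$, so
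$$\Pr[\text{collision}]\ge\frac1{4(N+2)}\ge2\eta.$$

Now suppose the lemma fails. The two selections make the same choice in two or more positions with probability at most $M^2/(2n^2)=\eta$. Otherwise, let $i$ be the position they share, or any position if they share none. Condition on the array $A'$ and on the $i$th entry of $A$. The other entries of $A$ are still i.i.d., so a collision has probability less than $\eta$. The total is less than $2\eta$, a contradiction. ∎

### 3.4 Many Constraints Predict a Level

Let $H(T,z)$ be the set of integers within distance $W$ of the level of some array obtained from $T$ by replacing any of its entries by $z$ or by $\bot$. Then $|H(T,z)|\le3^M(2W+1)$.

Given $\nu$, call $z\in\mathcal Z_\bot$ *useful* if there is an integer $\rho$ such that, for $T\sim\nu^M$,
$$\Pr[\rho\in H(T,z)]\ge\eta,\qquad\Pr[\min G(T)\le\rho]\ge\tfrac18,\qquad\Pr[\max G(T)\ge\rho]\ge\tfrac18.\tag{3}$$
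The mass of the useful constraints is governed by $\gamma$, and not by the much smaller $\eta$. This is what keeps our leading term linear in $D$.

**Lemma 3.6.** Assume $k^2e^{-\gamma^2m/2}\le1/8$. Then either every element of $\mathcal Z$ is useful, or the useful elements of $\mathcal Z$ have $\nu$-measure at least $\gamma/2$.

*Proof.* Since $H(T,\bot)\subseteq H(T,z)$, if $\bot$ is useful then everything is. So suppose that $\bot$ is not useful and that the useful elements have measure below $\gamma/2$.

Let $T\sim\nu^M$, and obtain $T'$ by blanking all its useful entries. The entries of $T'$ are i.i.d. from a distribution $\nu'$ whose support contains no useful element. By Hoeffding's inequality and a union bound over the $k^2$ blocks, $T'$ is a thinning of $T$ with probability at least $7/8$.

Let $U$ be the set of integers $\rho$ with $\Pr[g(T')\le\rho]\ge\frac14$ and $\Pr[g(T')\ge\rho]\ge\frac14$. Then $\Pr[g(T')\in U]\ge\frac12$, and each $\rho\in U$ satisfies the last two conditions of (3). Lemma 3.5, applied to $\nu'$ and $U$, gives $z$ in the support of $\nu'$ and $\rho\in U$ that also satisfy the first condition. So $z$ is useful, a contradiction. ∎

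## 4 The Linear Feasibility Problem

We receive $s$ i.i.d. constraints from a distribution $\mu$ on $\mathcal Z$, and seek a point of nearly minimal error. The system need not be feasible. For a sufficiently large absolute constant $C$, set
$$R=\lceil8000(D+\ln\tfrac2\beta)\rceil,\quad\gamma=\frac\alpha{16R},\quad\delta_0=\frac\delta{100},\quad\varepsilon_1=\frac1{8\sqrt{s\ln(1/\delta_0)}},\quad\delta_1=\frac{\delta_0}s,$$
$$m=\Big\lceil\frac{CD\log s}{\gamma^2}\Big\rceil,\qquad k=K\big((4s)^{2D+2},\tfrac14,\delta_0\big),\qquad c=\Big\lceil\frac{C(D\log s+\log(R/\beta))}{\varepsilon\gamma^2}\Big\rceil.$$
These determine $M,\eta,W$. Finally, let
$$K_1=K\big(s3^M(2W+1),\varepsilon_1,\delta_1\big),\qquad B=\Big\lceil\frac{2K_1}\eta+\frac{C(M+D\log s+\log W)}{\eta^2}\Big\rceil,$$
and $n_0=n_{\rm IP}(N_0,\varepsilon/2,\delta/3)$. We take $s$ to be an even number satisfying
$$s\ge\frac{32(2n_0+100)}\gamma\qquad\text{and}\qquad R\big(\lceil50/\varepsilon\rceil BM+2c\big)\le\frac s2.\tag{4}$$
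In particular $BM\le s$, and the hypotheses of Lemmas 3.2 and 3.6 hold.

### 4.1 Censoring and Tagging

> $\mathsf{Censor}$. Given $BM$ entries, consider the sets $J$ of positions that arise as the exact set of entries satisfied by some extension of $\mathbf p$. Choose one with probability proportional to $2^{|J|}$. Blank the entries outside $J$, and arrange the result as arrays $T_1,\dots,T_B$.

> $\mathsf{Tag}(z)$. If $z=\bot$, return "none". Otherwise, run $\mathsf{Select}$ over the integers, with parameters $(\varepsilon_1,\delta_1)$ and score
> $$q_z(\rho)=\min\big\{\#\{b:\rho\in H(T_b,z)\},\ \#\{b:\min G(T_b)\le\rho\},\ \#\{b:\max G(T_b)\ge\rho\}\big\}.$$

We say that $z$ is *tagged* if the result is not "none". The score $q_z$ has sensitivity $1$ in the arrays, and at most $s3^M(2W+1)$ integers have positive score. Since a tag has positive score, **every tag is admissible**.

**Lemma 4.1.** Let $\mu$ be a distribution on $\mathcal Z_\bot$ with $\mu(\bot)\le1/2$, and apply $\mathsf{Censor}$ to $BM$ i.i.d. samples from $\mu$. With probability at least $0.97$, both of the following hold.

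- (a) Every $t$ between the smallest and largest option of the blocks satisfies $\mathrm{opt}_\mu(\mathbf p,t)\le\mathrm{opt}_\mu(\mathbf p)+7\gamma$.
- (b) A fresh $z\sim\mu$ is tagged with probability at least $\gamma/8$.

*Proof.* Let $\mathbf u$ be an extension of $\mathbf p$ that realizes the chosen set $J$.

(a) Apply Fact 2.4 to the events "$\mathbf v$ violates $z$" and "$\mathbf v'$ satisfies $z$ and $\mathbf v$ violates $z$", over all $\mathbf v,\mathbf v'$. By the choice of $m$, with probability $0.99$ their frequencies are accurate to within $\gamma$ in every uncensored block. With probability $0.99$, $|J|$ is within $\log(100(BM+1)^{D+1})\le\gamma BM$ of its maximum. Together, these give $\mathrm{err}_\mu(\mathbf u)\le\mathrm{opt}_\mu(\mathbf p)+3\gamma$.

Every thinning of a censored block is satisfied by $\mathbf u$, so it has a basic solution $\mathbf v$ extending $\mathbf p$. This solution violates at most $\gamma m$ of the block's entries that $\mathbf u$ satisfies. Hence the constraints satisfied by $\mathbf u$ and violated by $\mathbf v$ have measure at most $2\gamma$.

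For $t$ as in (a), some point on the segment between two such solutions extends $(\mathbf p,t)$. That point satisfies every constraint that both endpoints satisfy, so its error is at most $\mathrm{err}_\mu(\mathbf u)+4\gamma$.

(b) For an uncensored array $A$, let $A^{\mathbf v}$ be $A$ with the entries violated by $\mathbf v$ blanked. Fix $z$, and consider the events
$$\rho\in H(A^{\mathbf v},z),\qquad\min G(A^{\mathbf v})\le\rho,\qquad\max G(A^{\mathbf v})\ge\rho,$$
over all $\mathbf v$ and $\rho$. On $n$ arrays they induce at most $3(nM+1)^{D+1}\big(n3^M(2W+1)+1\big)$ patterns. Call $z$ *bad* if one of their frequencies on our $B$ uncensored arrays is off by more than $\eta/2$. By Fact 2.4 and the choice of $B$, each $z$ is bad with probability at most $\gamma/400$. By Markov's inequality, with probability $0.99$ the bad constraints have $\mu$-measure at most $\gamma/4$.

Let $\nu$ be the law of a sample from $\mu$ that is blanked when $\mathbf u$ violates it. We have $\nu\le\mu$ on $\mathcal Z$ and $\mu(\mathcal Z)\ge1/2$. By Lemma 3.6, the elements of $\mathcal Z$ that are useful for $\nu$ have $\mu$-measure at least $\gamma/2$.

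If such a $z$ is not bad, then (3) gives a $\rho$ with $q_z(\rho)\ge\eta B/2\ge K_1$. So $z$ is tagged with probability at least $1-\delta_1\ge1/2$. The total tagging probability is at least $\frac12(\frac\gamma2-\frac\gamma4)$. ∎

### 4.2 The Algorithm

> **Algorithm $\mathcal A_{\rm TagAndErase}$**
>
> (i) Call the first $s/2$ entries the *pool* and the others the *reserve*. Let $\mathbf p$ be empty.
>
> (ii) Repeat for $R$ rounds, stopping once $\mathbf p$ has $D$ coordinates:
>
> 1. Remove three chunks from the front of the reserve: a *reference* chunk of size $\lceil50/\varepsilon\rceil BM$, and *calibration* and *validation* chunks of size $c$ each.
> 2. Apply $\mathsf{Censor}$ to $BM$ entries drawn without replacement from the reference chunk. The resulting arrays serve $\mathsf{Tag}$ and $\mathsf{Descend}$ in this round.
> 3. Apply $\mathsf{Tag}$ to the calibration entries. Let $\hat\theta=(\text{number tagged}+\mathrm{Lap}(2/\varepsilon))/c$.
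> 4. Apply $\mathsf{Tag}$ independently to every entry of the pool and of the remaining reserve. *Erase* each tagged entry, that is, replace it by $\bot$, independently with probability $\gamma/\max\{\hat\theta,\gamma\}$.
> 5. Take the tags of the first $n_0$ pool entries erased in this round, padded with zeros if there are fewer. Shuffle them, and run an $(\varepsilon/2,\delta/3)$-private interior point algorithm over $\{0,\dots,N_0-1\}$. Let $\rho$ be its output, clipped to $[0,\rho_{\max}(\mathbf p)]$.
> 6. Let $t=\mathsf{Descend}(\rho)$, and end the round if this is "none". Otherwise, with $V$ the uniform distribution on the validation chunk, append $t$ to $\mathbf p$ if
> $$\mathrm{opt}_V(\mathbf p,t)-\mathrm{opt}_V(\mathbf p)+\mathrm{Lap}(4/\varepsilon)/c\le8\gamma.$$
>
> (iii) Output $\mathbf p$ if it is complete, and $\mathbf 0$ otherwise.

**Theorem 4.2.** Let $\alpha,\beta,\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. For some
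$$s=O\!\left(\frac{D+\log(1/\beta)}\alpha\cdot n_{\rm IP}(X,\varepsilon,\delta)\right)+\mathrm{poly}\!\left(D,\tfrac1\alpha,\tfrac1\varepsilon,\log\tfrac1{\beta\delta}\right),$$
$\mathcal A_{\rm TagAndErase}$ is $(\varepsilon,\delta)$-differentially private. On $s$ i.i.d. samples from any distribution $\mu$ on $\mathcal Z$, with probability at least $1-\beta$ it outputs a point of error at most $\min_{\mathbf u}\mathrm{err}_\mu(\mathbf u)+\alpha$.

*Proof.*

**Sample size.** Let $P=\frac D{\alpha\varepsilon}\log\frac2{\beta\delta}$. The numbers $R,M,c,W,1/\eta$ are at most $\mathrm{poly}(P,\log s)$, and $B\le\sqrt s\cdot\mathrm{poly}(P,\log s)$. Hence the second inequality in (4) holds for all $s\ge\mathrm{poly}(P)$.

For the first inequality, if $N_0\le X$ then $n_0\le4n_{\rm IP}(X,\varepsilon,\delta)$ by (1). If $N_0>X$, then Claim 3.3 forces $N_0=O(D)$, so $n_0=O(\log(2D)/\varepsilon)$. In both cases the stated $s$ suffices.

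**Utility.** Let the *history* record the chunks used so far, all outcomes of Steps 2, 3, 5 and 6, and which pool positions were erased, in which round and with which tags. Put $\mu_1=\mu$, and let $\mu_{r+1}$ be the law of a sample from $\mu_r$ after Step 4 of round $r$. This law is determined by the history.

Step 4 treats entries independently, and no other step looks at unerased pool entries or at the remaining reserve. So, given the history before round $r$, all these entries are independent. The reserve entries have law $\mu_r$, and the unerased pool entries have law $\mu_r$ conditioned on $\mathcal Z$.

Let $\theta$ be the probability that $z\sim\mu_r$ is tagged in round $r$. Call the calibration *accurate* if $|\hat\theta-\theta|\le\gamma/16$. Call the validation *accurate* if the noisy quantity in Step 6 is within $\gamma$ of $\mathrm{opt}_{\mu_r}(\mathbf p,t)-\mathrm{opt}_{\mu_r}(\mathbf p)$. By Fact 2.4, the Laplace tail bound and the choice of $c$, each fails with probability at most $\beta/(100R)$, given the preceding steps. After an accurate calibration, $z\sim\mu_r$ is erased with probability at most $2\gamma$. If also $\theta\ge\gamma/8$, it is erased with probability at least $\gamma/8$.

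Call round $r$ *healthy* if $\mu_r(\bot)\le1/2$ and it starts with at least $s/4$ unerased pool entries. As long as all calibrations are accurate, $\mu_r(\bot)\le2\gamma R=\alpha/8$. Each unerased pool entry is then erased with probability at most $4\gamma$ per round. The total number of these erasures is dominated by $\mathrm{Bin}(Rs/2,4\gamma)$, whose mean is at most $s/8$. It exceeds $s/4$ with probability at most $e^{-s/24}\le\beta/4$. So, except with probability $\beta/2$, all rounds are healthy and all estimates are accurate.

In a healthy round, each of the following events has at least the stated probability, given the earlier ones.

1. Both conclusions of Lemma 4.1 hold for $\mu_r$ (probability $0.97$).
2. The calibration is accurate ($0.99$).
3. At least $n_0$ pool entries are erased ($0.99$). This follows from Chernoff's bound, since the expected number is at least $\gamma s/32\ge2n_0+100$.
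4. The number $\rho$ is an interior point of the tags, and hence admissible ($3/4$).
5. The number $t$ lies between two block options ($1/648$, by Lemma 3.2).
6. The validation is accurate ($0.99$).

When all six occur, $t$ is appended, by Lemma 4.1(a). So a healthy round extends $\mathbf p$ with probability at least $1/1000$, whatever the history. By Chernoff's bound, the probability of $R$ healthy rounds with fewer than $D$ extensions is at most $e^{-R/8000}\le\beta/2$.

Thus, with probability $1-\beta$, the prefix is completed in some round $r$ and all estimates are accurate. Each appended coordinate raises the current optimum by at most $9\gamma$, and erasing never raises it. Therefore
$$\mathrm{err}_\mu(\mathbf p)\le\mathrm{err}_{\mu_r}(\mathbf p)+\mu_r(\bot)\le\min_{\mathbf u}\mathrm{err}_\mu(\mathbf u)+9\gamma D+\frac\alpha8\le\min_{\mathbf u}\mathrm{err}_\mu(\mathbf u)+\alpha.$$

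**Privacy.** Call two distributions *close* if they satisfy the $(\varepsilon/2,\delta/3)$ privacy inequality in both directions. A *state* consists of the prefix, the pool and the remaining reserve. We prove the following by induction on the number of rounds left:

*If two states differ only in that one has $z$ and the other has $\bot$ at some position $i$, then the final outputs are close.*

This suffices. Passing from $z$ to $z'$ through $\bot$ gives privacy parameters $\varepsilon$ and $(1+e^{1/2})\delta/3\le\delta$.

With no rounds left, the outputs are equal. For the inductive step there are three cases.

*Position $i$ is in this round's calibration or validation chunk.* The Laplace mechanism, with sensitivity $1$ or $2$ on the respective counts, makes the next states close. The rest is post-processing.

*Position $i$ is in this round's reference chunk.* Fix all entries outside that chunk. The round accesses the censored arrays only through at most $s$ calls to $\mathsf{Tag}$ and one call to $\mathsf{Descend}$. By Fact 2.1, the former are together $(1/2,2\delta_0)$-private. With Lemma 3.2, the next state is a $(1,4\delta_0)$-private function of the censored arrays.

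Now take two inputs to $\mathsf{Censor}$ that differ in one position, and let $J'$ be the chosen set restricted to the other positions. The possible values of $J'$ are the same for both inputs, and each has total weight between $2^{|J'|}$ and $3\cdot2^{|J'|}$. So the probabilities of $J'$ under the two inputs differ by a factor of at most $9$. Given $J'$, the censored arrays differ in at most one entry.

Hence the next state is a $(\ln(9e),4\delta_0)$-private function of the input to $\mathsf{Censor}$. Fact 2.2(a) with $q\le\varepsilon/50$ makes the next states close, and the rest is post-processing.

*Position $i$ is elsewhere.* Couple Steps 2 and 3, and Step 4 at all other positions, so that they agree in the two runs. Condition on these outcomes, and on the outcome of Step 4 at $z$ in the first run.

If $z$ is not erased, the rest of the round has the same law in both runs, and the induction hypothesis applies. If $z$ is erased, the pools and reserves are now identical, and the multisets in Step 5 differ by at most one replacement. The laws of $\rho$ are then close, and everything that follows is the same randomized function of $\rho$ in both runs. Averaging over the conditioning preserves closeness. ∎

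## 5 Learning Halfspaces

### 5.1 The Upper Bound

*Proof of Theorem 1.3.* Let $D=d+1$. Map an example $(\mathbf x,y)\in\mathcal X^d\times\{\pm1\}$ to the constraint $y(\langle\mathbf a,\mathbf x\rangle-w)\ge1$ on $(\mathbf a,w)\in\mathbb R^D$. Its coefficients lie in $\mathcal X$.

If $(\mathbf a,w)$ satisfies this constraint, then the halfspace $\langle\mathbf a,\cdot\rangle\ge w$ labels $\mathbf x$ by $y$. Conversely, since the grid is finite, any halfspace can be shifted and rescaled to satisfy the constraints of all the examples it labels correctly. Now apply Theorem 4.2. If $\mathbf a=\mathbf 0$, the hypothesis is constant, and constants are halfspaces on a finite grid. ∎

### 5.2 The Lower Bound

*Proof of Theorem 1.4.* Suppose the learner uses $s$ examples. Let $m_0=\lceil800\alpha s/d\rceil$ and $n=24m_0$. It suffices to solve the interior point problem on $[X]^n$. The $(\varepsilon,\delta)$-private algorithms from $[X]^n$ to $[X]$ form a compact convex set. By the minimax theorem, we may therefore assume that the input is drawn from a known distribution $\mathcal D$.

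Choose $i\in[d]$ uniformly. Let $S_i$ be the input, and draw the other datasets among $S_1,\dots,S_d$ independently from $\mathcal D$. Let $\mathbf e_1,\dots,\mathbf e_{d-1}$ be the unit vectors of $\mathbb R^{d-1}$, and let $\mathbf e_d=\mathbf 0$. Turn each entry $y$ in the smaller half of $S_l$ into a negative example $(y-1,\mathbf e_l)$, and each entry in the larger half into a positive example $(y,\mathbf e_l)$.

Consider the distribution that returns a uniform one of these $dn$ examples with probability $40\alpha$, and otherwise returns the origin with a negative label. If $\tau_l$ is the least entry in the larger half of $S_l$, this distribution is realized by the halfspace
$$\Big\{(y,\mathbf x):\ y\ge\tau_d+\textstyle\sum_{l<d}(\tau_l-\tau_d)x_l\Big\}.$$
Draw $s$ examples. If more than $m_0$ come from $S_i$, output $1$. Otherwise run the learner, and output the least $y\in[X]$ for which $(y,\mathbf e_i)$ is labeled positive, or $1$ if there is none.

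**Utility.** By Markov's inequality, more than $m_0$ examples come from $S_i$ with probability at most $1/20$. If the hypothesis has error at most $\alpha$, it errs on at least half of the examples of at most $d/20$ datasets. The index $i$ is independent of the datasets, the sample and the learner's coins.

So, with probability at least $1-\frac18-\frac2{20}>\frac34$, the learner is run and labels some negative and some positive example of $S_i$ correctly. A halfspace is monotone along a line, so the output is then an interior point.

**Privacy.** Condition on which draws come from $S_i$. By Fact 2.2(b) with $q\le1/24$, the output is $(\varepsilon/4,e^{1/4}\delta/6)$-private in the labeled version of $S_i$. Changing one input entry changes at most two elements of that multiset, so the procedure is $(\varepsilon,\delta)$-private. ∎

### 5.3 Combinations of Halfspaces

**Theorem 5.1.** For every $\Phi:\{\pm1\}^\kappa\to\{\pm1\}$, Theorem 1.3 holds with $\kappa d$ in place of $d$ for the class of functions $\Phi(c_1,\dots,c_\kappa)$, where the $c_l$ are halfspaces over $\mathcal X^d$.

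For convex $\kappa$-gons, the leading term is $\tilde O(\kappa\log^*X)$. On large grids, this matches the lower bound of [DS26] up to logarithmic factors.

*Proof.* Say that $\mathbf u=(\mathbf u_1,\dots,\mathbf u_\kappa)\in\mathbb R^{\kappa D}$ satisfies $(\mathbf x,y)$ if all the numbers $\langle\mathbf u_l,(\mathbf x,-1)\rangle$ have absolute value at least $1$, and $\Phi$ maps their signs to $y$. Define $\mathrm{err}$ and $\mathrm{opt}$ accordingly. There are at most $(n+1)^{2\kappa(D+1)}$ patterns on $n$ examples, so we replace $D$ by $\kappa D$ in $R,m,c,B$. In a round that works on a coordinate of $\mathbf u_l$, apply Section 3 in the space of $\mathbf u_l$, with three changes.

First, an extension $\mathbf u$ censors an example by blanking it if it is not satisfied. Otherwise it replaces the example by whichever of the constraints $\pm\langle\cdot,(\mathbf x,-1)\rangle\ge1$ holds at $\mathbf u_l$. $\mathsf{Censor}$ chooses among the resulting tuples with weight $2^{\#\text{non-blanks}}$. The factors $3$ and $9$ in the privacy proof become $5$ and $25$, so we replace $50/\varepsilon$ by $150/\varepsilon$.

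Second, $\mathsf{Tag}$ uses the union of the sets $H(T_b,z)$ over the example's two constraints, which doubles the bound on the number of outcomes in $K_1$. Lemma 4.1(b) follows by applying Lemma 3.6 to the law of a censored example.

Third, in Lemma 4.1(a) we move only $\mathbf u_l$, and use the events "$\mathbf v$ violates the constraint to which $\mathbf v'$ censors the example". An example satisfied by $\mathbf u$ remains satisfied as long as its constraint does.

The rest of the proof is unchanged. ∎

## 6 Open Questions

The main remaining question is whether the additive term can be reduced to $\tilde O(d)$, which would give $\tilde O(d\log^*X)$ on every grid. Our method draws a fresh, highly accurate reference sample for each coordinate, so this seems to require another idea. It is also open whether improper learners can beat $d\cdot n_{\rm IP}/\alpha$ by more than a constant factor. Finally, Lemma 3.4 does not use linearity, and we ask whether every semi-algebraic class can be learned at the cost of $O(1)$ interior point computations per parameter.

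## A Missing Proofs

### A.1 Proving Lemma 2.3

Give weight $e^{\varepsilon q(S,y)/2}$ to each outcome of positive score and weight $\Lambda=4\Gamma/(\varepsilon\delta)$ to "none", and sample proportionally. Let $Z(S)$ be the total weight.

For neighboring $S,S'$, an outcome that has positive score for only one of them has score $1$ there. For each of the two inputs, such outcomes have total weight at most $2\Gamma$, and hence probability at most $\delta$. Moreover,
$$Z(S')\le e^{\varepsilon/2}(Z(S)-\Lambda)+\Lambda+2\Gamma\le e^{\varepsilon/2}Z(S).$$
So every other output is at most $e^\varepsilon$ times as likely under $S$ as under $S'$. Finally, if some score is at least $K=K(\Gamma,\varepsilon,\delta)$, then "none" has probability at most $\Lambda e^{-\varepsilon K/2}\le\delta$. ∎

### A.2 Proving Claim 3.3

Write $\mathbf p$ over its least common denominator. Let $\mathrm{ht}(\mathbf p)$ be the maximum of $2$, that denominator, and the absolute values of the numerators. Put $Y=(D+1)!\,X^D\,\mathrm{ht}(\mathbf p)$.

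By Cramer's rule, each value is a fraction whose numerator and denominator are at most $Y$ in absolute value. A nonzero spread therefore lies in $[Y^{-2},2Y]$, and every scale has absolute value at most $2\log Y+2$. So we may take $\rho_{\max}(\mathbf p)=\lceil\log(4\log Y+5)\rceil$.

Let $0\le\rho\le\rho_{\max}(\mathbf p)$. On heads, a number output by $\mathsf{Descend}(\rho)$ is a value. On tails, $\ell$ is within $3\cdot2^\rho+1$ of a scale, so $|\ell|=O(\log Y)$. The output is then a multiple of $2^{\ell-2}$ within $3\cdot2^\ell$ of a value. In both cases its numerator and denominator are at most $Y^{O(1)}$ in absolute value.

Appending a coordinate thus multiplies $\log Y$ by at most an absolute constant. Initially $\log Y=O(D\log(2DX))$, and at most $D$ coordinates are appended. Hence $\rho_{\max}(\mathbf p)=O(D+\log\log(X+2))$ throughout. ∎
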